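# The Price of an Unknown Mode in Convex Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent Schatten norm is meant for tensors that have low rank in one unknown mode. Tomioka and Suzuki bounded its denoising error in terms of the smallest mode rank and left tensor completion open. We show that this adaptivity does not extend to exact completion, either for the latent norm or for any other convex regularizer that is invariant under orthogonal changes of basis in the modes.

Consider $n\times\cdots\times n$ tensors of fixed order $K\ge3$ with an incoherent unfolding of rank at most $r$. If the mode is known, $O(rn^{K-1}\log^2n)$ random entries suffice. If it is unknown, every invariant convex regularizer needs polynomially more entries already at $r=3$, and needs $(1/2-o(1))n^K$ entries at polylogarithmic rank. One explicit list of $K(r-1)$ tensors defeats all such regularizers. For the latent norm we locate the boundary exactly: it adapts at rank one, and at rank two it can fail until almost every entry is observed. We also construct an invariant norm that adapts on well-conditioned tensors, and we show that a polynomial dependence on the conditioning is unavoidable.

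## 1. Introduction

Multi-way data often have a simple structure along only one axis. A recording indexed by sensors, times and subjects may be a combination of a few sensor patterns and have no comparable structure in time. If we know which mode has low rank, we can fill in missing entries by unfolding the tensor along that mode and minimizing the Schatten 1-norm. This recovers the tensor exactly whenever the unfolding is incoherent and enough entries are observed, regardless of its singular values (Candès & Recht, 2009; Chen, 2015).

The *latent approach* to completion (Tomioka, Hayashi & Kashima, 2010) avoids choosing a mode. It fits a sum of $K$ tensors and penalizes a different unfolding of each. Tomioka & Suzuki (2013) analyzed it for fully observed noisy tensors. Under a spectral norm bound on the components, their error bound scales with the smallest mode rank, so the method behaves as though it had been told the best mode.

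Their paper ends with two directions, and we address both.

The first is the analysis of the latent approach for completion. Excess risk bounds are now available (Wimalawarne et al., 2014, 2018), but they do not give exact recovery. We prove that exact recovery holds at essentially the known-mode sample size for rank one, and that it breaks down for rank two.

The second is the use of other structured Schatten norms. We prove that none of them restores adaptivity. The proof uses only convexity and invariance under orthogonal changes of basis in each mode. It therefore also covers the scaled latent norm, norms of square unfoldings, the relaxation of Romera-Paredes & Pontil (2013), and the tensor nuclear norm. No assumption on computational cost is made.

The closest lower bounds that we know concern tensors with several structures *simultaneously*. Mu et al. (2014) showed that the overlapped norm needs order $rn^{K-1}$ Gaussian measurements; see also Oymak et al. (2015) and Kliesch et al. (2019). Those results treat combinations of given norms, and they say that the combination is no better than its best ingredient. Here the tensor has *one of several* structures. We show that every invariant norm is much worse than the best ingredient, by a factor that reaches $n/\operatorname{polylog}n$. Exact completion guarantees for invariant norms, such as those of Huang et al. (2015) and Yuan & Zhang (2016), impose conditions involving all the modes. Our result shows that some assumption beyond the incoherence of one unfolding is necessary.

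Section 2 defines the problem and introduces the hard tensors. Section 3 states the results, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2. Invariant norms for tensors

Throughout, $K\ge3$ and $n\ge100K$. Tensors lie in $(\mathbb R^n)^{\otimes K}$ and have $N=n^K$ entries. In asymptotic statements $K$ is fixed. We write $X_{(k)}$ for the $n\times n^{K-1}$ mode-$k$ unfolding, $\|X\|_F$ for the Frobenius norm, and $\|X\|_\infty$ for the largest absolute entry. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix. The orthogonal projection onto a subspace $T$ is $P_T$.

A function $f$ is **invariant** if $f((O_1\otimes\cdots\otimes O_K)X)=f(X)$ for all orthogonal matrices $O_1,\dots,O_K$. The known-mode norm $\|X_{(k)}\|_{S_1}$ is invariant. So is the latent Schatten 1-norm
$$
\|X\|_{\rm lat}=\min_{X^{(1)}+\cdots+X^{(K)}=X}\ \sum_{k=1}^K\|X^{(k)}_{(k)}\|_{S_1}.
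$$
Lemmas 1 and 2 of Tomioka & Suzuki (2013) give its dual norm and an upper bound:
$$
\|G\|_{\rm lat}^*=\max_k\|G_{(k)}\|,\qquad 
\|X\|_{\rm lat}\le\min_k\sqrt{\operatorname{rank}X_{(k)}}\;\|X\|_F. \tag{1}
$$

### 2.1 Completion with an unknown mode

Let $\mathsf C_k(r,\mu)$ be the set of tensors whose mode-$k$ unfolding has some rank $\rho\in\{1,\dots,r\}$, with column space $U$ and row space $V$ satisfying
$$
\max_i\|P_Ue_i\|^2\le\frac{\mu\rho}{n},\qquad \max_j\|P_Ve_j\|^2\le\frac{\mu\rho}{n^{K-1}}.
$$
This is the standard incoherence condition. The class with unknown mode is
$$
\mathsf C(r,\mu)=\bigcup_{k=1}^K\mathsf C_k(r,\mu).
$$
All our examples have $\mu=\mu_0:=2^{K+3}$.

For a set $\Omega$ of observed positions, $P_\Omega$ sets the other entries to zero. We say that $\Omega$ has *rate* $p$ if it contains each position independently with probability $p$. Given a target $W$, consider
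$$
\operatorname*{minimize}_X\ f(X)\quad\text{s.t.}\quad P_\Omega X=P_\Omega W. \tag{2}
$$
We say that $f$ **recovers** $W$ if $W$ is the unique minimizer, and that $f$ **fails at** $W$ if $W$ is not a minimizer at all.

Our benchmark is Theorem 1 of Chen (2015), applied to an unfolding. There are constants $C=C(K)$ and $c_1,c_2>0$ such that, for each $W\in\mathsf C_k(r,\mu)$, the norm $\|X_{(k)}\|_{S_1}$ recovers $W$ with probability at least $1-c_1n^{-c_2}$ whenever
$$
p\ge C\mu r\,\frac{\log^2n}{n}. \tag{3}
$$

### 2.2 Staircase tensors

Let $h_1,\dots,h_{n-1}$ be the orthonormal discrete cosine basis of $\mathbb R^{n-1}$, padded with a final zero. Thus $h_j\perp e_n$, the vector $h_1$ is constant on the first $n-1$ coordinates, and
$$
\|h_j\|_\infty\le\beta:=\sqrt{2/(n-1)}.
$$
Put $H_j=\operatorname{span}(h_1,\dots,h_j)$.

Fix $3\le r\le n-2$. For an integer $s$, let $k(s)\in\{1,\dots,K\}$ be its residue modulo $K$. A **frame** is a sequence of unit vectors $x_s\in\mathbb R^n$, $1-K\le s\le Kr$, such that $x_s\perp x_{s'}$ whenever $s\ne s'$ and $k(s)=k(s')$. Given a frame, define
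$$
A_t=\bigotimes_{s=t-K+1}^{t}x_s\qquad(0\le t\le Kr),
$$
where $x_s$ is placed in mode $k(s)$. Passing from $A_t$ to $A_{t+1}$ replaces the oldest factor by a new one. The tensors $A_t$ are orthonormal.

Set $\theta=n^{-1/2}$, $c_1=0$, and $c_t=\theta^t$ for $t\ne1$. The **staircase tensors** are
$$
S_t=\sum_{\tau=0}^tc_\tau A_\tau .
$$

**Lemma 1.** *Let $f$ be an invariant norm, scaled to equal one on unit rank-one tensors. Then $f(\sum_ta_tA_t)$ does not depend on the frame and is nondecreasing in each $|a_t|$. In particular, the numbers*
$$
F_t=f(S_t),\qquad d_t=\frac{F_t-F_{t-1}}{c_t}\quad(t\ge2)
$$
*depend only on $f$, and they satisfy $F_t\ge1$ and $0\le d_t\le1$.*

*Proof.* Any two frames differ by an orthogonal map in each mode. By choosing the signs of $x_0,x_1,\dots$ in turn, we can give $A_0,A_1,\dots$ arbitrary signs. Hence the function is even in each $a_t$. Being convex, it is nondecreasing in $|a_t|$. This gives $F_t\ge F_0=1$ and $d_t\ge0$. The triangle inequality gives $d_t\le1$. ∎

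An invariant norm cannot distinguish between frames, but entrywise sampling can. The *flat frame* is $x_s=h_{\lceil s/K\rceil+1}$. We define $K(r-1)$ **test tensors** as follows.

- $W_K$ is $S_K$ in the flat frame.
- For $K<t<Kr$, start with the flat frame and replace each of $x_{t-K+2},\dots,x_t$ by $e_n$. The result is again a frame, and $W_t$ is $S_t$ in this frame.

The *corner fiber* of mode $k$ consists of the $n$ positions whose indices in all other modes equal $n$. For $t>K$, the last term of $W_t$ is supported on the corner fiber of mode $k(t+1)$. Nevertheless, $W_t$ is incoherent in that mode.

**Lemma 2.** *For $K\le t<Kr$ we have $W_t\in\mathsf C_{k(t+1)}(r,\mu_0)$. The nonzero singular values of this unfolding are at least $\frac12n^{-K(r-1)/2}\|W_t\|_F$.*

*Proof.* See Appendix A. ∎

## 3. Main theoretical results

We first give a deterministic condition on $\Omega$ under which all invariant regularizers fail, and then verify it for random sampling. Next we obtain a sharper failure for the latent norm. Finally, we examine what can be achieved by solving several programs or by restricting the singular values.

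### 3.1 Deterministic bound

A set of coordinates $\Omega$ is **$\eta$-blind** on a subspace $T$ if every $x\in T$ admits a vector $z$ with
$$
z\perp T,\qquad P_\Omega z=P_\Omega x,\qquad \|z\|\le\eta\|x\|.
$$
For tensors, lengths are measured in the Frobenius norm. When $\eta<1$, the observations of $x$ can be explained by a shorter vector in a new direction.

**Theorem 1.** *Let $3\le r\le n-2$ and*
$$
\eta=(2Kn^{K-1})^{-1/(K(r-1))}. \tag{4}
$$
*For every invariant norm $f$ there is a test tensor $W_t$, depending only on $f$, at which $f$ fails for every $\Omega$ with the following two properties:*

1. *$\Omega$ is $\eta$-blind on the orthogonal complement of $(H_2^\perp)^{\otimes K}$.*
2. *The restriction of $\Omega$ to each of the $K$ corner fibers is $\eta$-blind on $H_r$.*

*The same holds for every nonconstant invariant convex function $f:(\mathbb R^n)^{\otimes K}\to\mathbb R$, with $W_t$ replaced by a positive multiple depending only on $f$.*

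*Proof.* See Appendix B. ∎

The idea is that the observed part of the last step $A_t$ of $W_t$ can be imitated by a next step $A_{t+1}$ of size at most $\eta$. To prefer the truth, the norm must charge at least $1/\eta$ times as much for the next step, so $d_{t+1}\ge d_t/\eta$. After a change of frame, the longer staircase is itself a legitimate target, now in the next mode. The marginal costs must therefore grow geometrically as we cycle through the modes. This is impossible, because they never exceed one.

### 3.2 Random sampling

Our main result is the following.

**Theorem 2.** *Let $3\le r\le n-2$ and*
$$
q=\frac1{1+(2Kn^{K-1})^{2/(K(r-1))}}.
$$
*For every nonconstant invariant convex function $f:(\mathbb R^n)^{\otimes K}\to\mathbb R$ there is a tensor $W\in\mathsf C(r,\mu_0)$ such that, at every rate $0<p<q$, $f$ fails at $W$ with probability at least*
$$
1-2N\exp\left(-\frac{n(q-p)^2}{4Krq}\right).
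$$

*Proof.* See Appendix C. ∎

The regularizer may be designed with knowledge of $n$, $r$, $\mu_0$ and $p$. Since $2K\le n$, we have $q\ge(1+n^{2/(r-1)})^{-1}$. Taking $p=q/2$ for fixed rank, and any fixed $p<1/2$ for $r=\lceil\log^2n\rceil$, gives the following numbers of entries.

| Rank | Sufficient with known mode | Necessary for every invariant convex regularizer |
|---|---|---|
| $r=3$ | $O(n^{K-1}\log^2n)$ | $\Omega(n^{K-1+1/K})$ |
| fixed $r\ge4$ | $O(n^{K-1}\log^2n)$ | $\Omega(n^{K-2/(r-1)})$ |
| $r=\lceil\log^2n\rceil$ | $O(n^{K-1}\log^4n)$ | $(1/2-o(1))\,n^K$ |

The last bound is optimal to within a factor $2+o(1)$, since there are only $n^K$ entries. High rank in the other modes plays no role in the failure: every test tensor has rank at most $r+1$ in all modes.

### 3.3 The latent approach

The test tensors have widely separated singular values, and Theorem 2 says nothing about the size of the error. For the latent norm, a well-conditioned tensor of rank two suffices, and the error can be bounded from below.

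**Theorem 3.** *Let $f=\|\cdot\|_{\rm lat}$. In each statement below, $W$ belongs to $\mathsf C_1(2,\mu_0)$ and $W_{(1)}$ has two nonzero singular values, both in $[1,1.1]$.*

*(a) There is a tensor $W$ that, at every rate $p$, is a minimizer of (2) with probability at most $p^{n-1}$.*

*(b) For every $p\in[1/n,1/32]$ there is a tensor $W$ such that, with probability at least $1-e^{-(n-1)^2/256}$, every minimizer $\hat W$ of (2) satisfies*
$$
\frac{\|\hat W-W\|_F^2}{\|W\|_F^2}\ge\frac1{800\,np}.
$$

*Proof.* See Appendix D. ∎

By (a), exact recovery with constant probability requires $p\ge1-O(1/n)$. By (b), the worst-case squared error on noiseless data decays no faster than the reciprocal of the sample size, including at rates where the known-mode error is zero.

### 3.4 Comparison with trying every mode

The obstruction in Theorem 2 is neither statistical nor computational. Solving $K$ convex programs and checking their answers attains the benchmark.

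**Proposition 1.** *Given $r$, $\mu$ and $p$, a procedure that solves $K$ matrix completion programs recovers each $W\in\mathsf C(r,\mu)$ with probability $1-o(1)$ under condition (3), with $C$ doubled.*

*Proof.* Randomly represent $\Omega$ as the union of two independent sets $\Omega_1,\Omega_2$ of a common rate $p'\ge p/2$. For each $l$, let $\hat W_l$ minimize $\|X_{(l)}\|_{S_1}$ subject to the observations in $\Omega_1$. Return any $\hat W_l$ that lies in $\mathsf C_l(r,\mu)$ and agrees with the observations in $\Omega_2$.

If $W\in\mathsf C_k(r,\mu)$, then $\hat W_k=W$ with probability $1-o(1)$. Suppose that $l\ne k$, that $\hat W_l\in\mathsf C_l(r,\mu)$, and that $\Delta=\hat W_l-W\ne0$. Let $Q$ project off the column space of $W_{(k)}$ in mode $k$ and off that of $(\hat W_l)_{(l)}$ in mode $l$. Then $Q\Delta=0$, and $\|(I-Q)e_a\|_F^2\le2\mu r/n$ for every position $a$. Hence
$$
\Delta_a^2\le\frac{2\mu r}{n}\|\Delta\|_F^2,
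$$
so $\Delta$ has at least $n/(2\mu r)$ nonzero entries. The independent set $\Omega_2$ misses all of them with probability at most $e^{-pn/(4\mu r)}$. A union bound over $l$ finishes the proof. ∎

### 3.5 Discussion on the conditioning

A single invariant norm can adapt if the nonzero singular values are bounded from below. For $0<\gamma\le1$, let $\mathsf A_\gamma$ be the set of tensors of unit Frobenius norm that have an unfolding whose nonzero singular values are all at least $\gamma$. Such an unfolding has rank at most $\gamma^{-2}$.

The set $\mathsf A_\gamma$ is compact, invariant and spanning. Its convex hull is therefore the unit ball of an invariant norm $f_\gamma$. This is an atomic norm in the sense of Chandrasekaran et al. (2012), with atoms normalized as in the $k$-support norm of Argyriou et al. (2012). For $\gamma=1$ the atoms are the unit tensors with a rank-one unfolding, so $f_1=\|\cdot\|_{\rm lat}$.

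**Theorem 4.** *There is a constant $C=C(K)$ with the following property. If $W\in\mathsf A_\gamma$, $\|W\|_\infty^2\le\nu/N$, and*
$$
C\nu\gamma^{-6}\,\frac{\log^2n}{n}\le p\le1,
$$
*then $f_\gamma$ recovers $W$ with probability at least $1-1/n$.*

*Proof.* See Appendix E. ∎

For a unit tensor in $\mathsf C(r,\mu)$, the Cauchy–Schwarz inequality allows $\nu=\mu^2r^2$. This has three consequences.

First, the latent norm recovers each tensor in $\mathsf C(1,\mu)$ from $O(\mu^2n^{K-1}\log^2n)$ entries. Thus the rank in Theorem 3 is the smallest possible.

Second, $f_{1/2}$ recovers the tensors of Theorem 3 from $O(n^{K-1}\log^2n)$ entries. That failure can therefore be repaired by changing the norm, although we do not claim that $f_\gamma$ is efficiently computable for $\gamma<1$.

Third, some power of $1/\gamma$ is necessary. For $r=3$, Lemma 2 places the normalized test tensors in $\mathsf A_\gamma$ with $\gamma=n^{-K}/2$, and they have $\nu=O(1)$. On these tensors every invariant norm needs
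$$
np=\Omega(n^{1/K})=\Omega(\gamma^{-1/K^2}).
$$
Hence no choice of invariant norms makes Theorem 4 true with $\gamma^{-c}$ in place of $\gamma^{-6}$ for any $c<1/K^2$. The known-mode guarantee (3), in contrast, does not involve the singular values.

## 4. Conclusion

Each class $\mathsf C_k(r,\mu_0)$ is completed from few entries by an invariant norm, but for $r\ge3$ their union is not. At polylogarithmic rank, every invariant convex regularizer needs asymptotically at least half of the tensor. The latent norm adapts at rank one and no further. For exact completion with an unknown mode, one must select among several programs, make further assumptions on the tensor, or give up invariance or convexity.

Several questions remain. We have not determined the optimal exponent for fixed $r$, the optimal constant between $1/2$ and $1$ for growing $r$, or whether some invariant norm adapts on all of $\mathsf C(2,\mu)$. Our lower bound also does not cover regularizers tied to the coordinate basis, such as those of Yuan & Zhang (2017) and Ghadermarzy et al. (2019).

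## References

- Argyriou, A., Foygel, R., and Srebro, N. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
- Candès, E. J., Li, X., Ma, Y., and Wright, J. Robust principal component analysis? *J. ACM*, 2011.
- Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
- Chen, Y. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015. arXiv:1310.0154.
- Ghadermarzy, N., Plan, Y., and Yılmaz, Ö. Near-optimal sample complexity for convex tensor completion. *Inf. Inference*, 2019. arXiv:1711.04965.
- Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- Huang, B., Mu, C., Goldfarb, D., and Wright, J. Provable models for robust low-rank tensor completion. *Pacific J. Optim.*, 2015.
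- Kliesch, M., Szarek, S. J., and Jung, P. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893, 2019.
- Mu, C., Huang, B., Wright, J., and Goldfarb, D. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014. arXiv:1307.5870.
- Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.
- Recht, B. A simpler approach to matrix completion. *JMLR*, 2011.
- Romera-Paredes, B. and Pontil, M. A new convex relaxation for tensor completion. *NIPS*, 2013. arXiv:1307.4653.
- Tomioka, R., Hayashi, K., and Kashima, H. Estimation of low-rank tensors via convex optimization. arXiv:1010.0789, 2010.
- Tomioka, R. and Suzuki, T. Convex tensor decomposition via structured Schatten norm regularization. *NIPS*, 2013. arXiv:1303.6370.
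- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wedin, P.-Å. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.
- Wimalawarne, K., Sugiyama, M., and Tomioka, R. Multitask learning meets tensor factorization: task imputation via convex optimization. *NIPS*, 2014.
- Wimalawarne, K., Yamada, M., and Mamitsuka, H. Convex coupled matrix and tensor completion. *Neural Comput.*, 2018. arXiv:1705.05197.
- Yuan, M. and Zhang, C.-H. On tensor completion via nuclear norm minimization. *Found. Comput. Math.*, 2016.
- Yuan, M. and Zhang, C.-H. Incoherent tensor norms and their applications in higher order tensor completion. *IEEE Trans. Inf. Theory*, 2017. arXiv:1606.03504.

---

# Supplementary material

## A. Proof of Lemma 2

Fix $t$ and put $k=k(t+1)$. The mode-$k$ frame vectors occurring in $W_t$ are the $x_s$ with $k(s)=k$ and $1-K\le s\le t-K+1$. They are $h_1,\dots,h_\rho$, where $\rho=\lceil(t+1)/K\rceil\le r$. Below, $s$ ranges over these indices.

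Let $b_\tau$ be $A_\tau$ with its mode-$k$ factor removed, viewed as a vector. Then
$$
(W_t)_{(k)}=\sum_sx_s\Big(\sum_{\tau=\max(s,0)}^{s+K-1}c_\tau b_\tau\Big)^{\!\top}.
$$
For $\tau<\tau'$, the tensors $A_\tau$ and $A_{\tau'}$ have orthogonal factors in the modes $k(\tau+1),\dots,k(\tau')$. Therefore
$$
b_\tau\perp b_{\tau'}\quad\text{unless }\tau'=\tau+1\text{ and }k(\tau')=k. \tag{5}
$$

Let $\bar s$ be the first index with a nonzero coefficient in the inner sum. Thus $\bar s=0$ for $s\le0$, and $\bar s=\max(s,2)$ for $s\ge1$. Let $D$ be the matrix whose rows are the inner sums divided by $\theta^{\bar s}$. Row $s$ of $D$ is $b_{\bar s}$ plus a tail, in which $b_{\bar s+j}$ has coefficient $\theta^j$ or $0$.

**Rank.** Distinct indices $\bar s$ differ by at least two. This is where we use $c_1=0$ and $K\ge3$. By (5), the vectors $b_{\bar s}$ are orthonormal. Every index $\tau$ in a tail has $k(\tau)\ne k$, so the tails are mutually orthogonal as well. Each has norm at most $\theta/\sqrt{1-\theta^2}\le2\theta$. Hence
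$$
\sigma_{\min}(D)\ge1-2\theta.
$$
It follows that the unfolding has rank $\rho$, its column space is $H_\rho$, and its row space $V$ is the row space of $D$.

Since $\bar s\le K(r-1)$, its nonzero singular values are at least $(1-2\theta)\theta^{K(r-1)}$. Together with $\|W_t\|_F\le(1-\theta^2)^{-1/2}$ and $n\ge300$, this proves the singular value bound.

**Incoherence.** For the column space, $\|P_{H_\rho}e_i\|^2\le\rho\beta^2\le\mu_0\rho/n$.

For the row space, we claim that $b_{\bar s+j}$ has at most $j$ factors equal to $e_n$. If $t=K$, it has none. If $t>K$, then $\bar s\le t-K+1$, whereas only frame vectors of index at least $t-K+2$ were replaced by $e_n$. This proves the claim.

Since $\beta\le1$ and $\theta/\beta\le2^{-1/2}$, we obtain
$$
\|D\|_\infty\le\sum_{j\ge0}\theta^j\beta^{K-1-j}\le\frac{\beta^{K-1}}{1-2^{-1/2}}.
$$
Using $P_V=D^\top(DD^\top)^{-1}D$, we conclude that
$$
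\|P_Ve_j\|^2\le\frac{\rho\,\beta^{2(K-1)}}{(1-2^{-1/2})^2(1-2\theta)^2}
\le\frac{16\cdot2^{K-1}\rho}{n^{K-1}}.
$$
The last step uses $(1-2^{-1/2})^{-2}<11.7$, $(1-2\theta)^{-2}<1.3$, and $(n/(n-1))^{K-1}<1.02$. ∎

## B. Proof of Theorem 1

Let $f$ be an invariant norm, normalized as in Lemma 1. We associate one inequality with each test tensor:
$$
\sum_{\tau=K+1}^{2K}\theta^\tau d_\tau>\frac{\theta^{3K-1}}{2\eta}, \tag{I$_K$}
$$
$$
d_t\le\eta\,d_{t+1}\qquad(K<t<Kr). \tag{I$_t$}
$$
These inequalities depend only on $f$. We show that at least one is false, and that (I$_t$) holds whenever $W_t$ is a minimizer for some $\Omega$ with properties 1 and 2.

**The inequalities are inconsistent.** Suppose that (I$_t$) holds for all $K<t<Kr$. Since $d_{Kr}\le1$, we get $d_t\le\eta^{Kr-t}$ for $t>K$. Also $\eta\ge n^{-1/(r-1)}\ge\theta$, and (4) says that $\eta^{K(r-1)}=\theta^{2K-2}/(2K)$. Therefore
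$$
\sum_{\tau=K+1}^{2K}\theta^\tau d_\tau
\le K\theta^{K+1}\eta^{K(r-1)-1}
=\frac{\theta^{3K-1}}{2\eta},
$$
so (I$_K$) is false.

**Optimality of $W_K$ implies (I$_K$).** We have $W_K\in H_2^{\otimes K}$ and $\|W_K\|_F<2$. Property 1 gives a tensor $Z\in(H_2^\perp)^{\otimes K}$ with $P_\Omega Z=P_\Omega W_K$ and $\|Z\|_F<2\eta$. If $W_K$ is a minimizer, then zero is not feasible, so $Z\ne0$.

Expand $Z$ in an orthonormal basis of $H_2^\perp$ in modes $2,\dots,K$. This gives $Z=\sum_iz_iB_i$ with at most $n^{K-1}$ terms, where $z_i>0$ and the $B_i$ are orthonormal rank-one tensors with all factors in $H_2^\perp$. By Cauchy–Schwarz,
$$
\zeta:=\sum_iz_i<2\eta\,\theta^{1-K}.
$$
The factors of any $B_i$ can serve as $x_{K+1},\dots,x_{2K}$ in a frame that is flat up to index $K$. Lemma 1 then gives
$$
f(W_K+c_{2K}B_i)=f(S_K+c_{2K}A_{2K})\le F_{2K}.
$$
Put $u=c_{2K}/\zeta$. The tensor $(W_K+uZ)/(1+u)$ is feasible for (2). By optimality and convexity,
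$$
(1+u)F_K\le f(W_K+uZ)\le\sum_i\frac{z_i}{\zeta}f(W_K+c_{2K}B_i)\le F_{2K}.
$$
Since $F_K\ge1$, it follows that
$$
\sum_{\tau=K+1}^{2K}\theta^\tau d_\tau=F_{2K}-F_K\ge u>\frac{\theta^{3K-1}}{2\eta}.
$$

**Optimality of $W_t$ implies (I$_t$) for $t>K$.** Work in the frame defining $W_t$, and put $k=k(t+1)$. The tensor $A_t$ is supported on the corner fiber of mode $k$, where it equals $x_{t-K+1}\in H_r$. Property 2 gives a vector $z\perp H_r$ with $\|z\|\le\eta$ that agrees with $x_{t-K+1}$ at the observed positions of this fiber.

Redefine $x_{t+1}$ to be a unit vector in $H_r^\perp$ with $z=\|z\|x_{t+1}$. All earlier mode-$k$ vectors lie in $H_r$, so we can choose the later vectors to obtain a frame. Now $A_{t+1}$ is supported on the same fiber, and $\|z\|A_{t+1}-A_t$ vanishes on $\Omega$.

For small $u>0$, the feasible tensor $S_t+u(\|z\|A_{t+1}-A_t)$ equals the convex combination
$$
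\frac u{c_t}S_{t-1}+\frac{u\|z\|}{c_{t+1}}S_{t+1}+\Big(1-\frac u{c_t}-\frac{u\|z\|}{c_{t+1}}\Big)S_t.
$$
Optimality and convexity give $F_t\le F_t-ud_t+u\|z\|d_{t+1}$. Since $d_{t+1}\ge0$, this implies (I$_t$). The theorem is proved for norms.

**General convex functions.** Let $f$ be finite, convex, invariant and nonconstant. It is even, so it attains its minimum at zero. Put $g(s)=f(s\,e_1^{\otimes K})$. Averaging over coordinate reflections in each mode gives $g(\|X\|_\infty)\le f(X)$. Convexity and invariance give $f(X)\le g(\sum_a|X_a|)$.

The second inequality shows that the even convex function $g$ is nonconstant, so it tends to infinity. The first then shows that $\{f\le f(0)+1\}$ is bounded. This set is thus the unit ball of an invariant norm $f_0$. We have $f=f(0)+1$ on its boundary and $f<f(0)+1$ in its interior. Consequently, if $f_0$ fails at $W_t$, then $f$ fails at $W_t/f_0(W_t)$. ∎

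## C. Proof of Theorem 2

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $M_a$ are independent positive semidefinite $m\times m$ matrices with $\|M_a\|\le\ell$ and $\sum_a\mathbb EM_a=pI$, then for $q>p$,
$$
\Pr\Big(\Big\|\sum_aM_a\Big\|\ge q\Big)
\le m\,e^{-(q\log(q/p)-q+p)/\ell}
\le m\,e^{-(q-p)^2/(2q\ell)}. \tag{6}
$$
The second inequality holds because $x\log(x/p)-x+p$ vanishes to first order at $p$ and has second derivative at least $1/q$ on $[p,q]$.

**Lemma 3.** *Let $T$ be a subspace with $\|P_Te_a\|^2\le\ell$ for every coordinate $a$, and let $0<p<q<1$. A set $\Omega$ of rate $p$ is $\sqrt{q/(1-q)}$-blind on $T$ with probability at least $1-(\dim T)e^{-(q-p)^2/(2q\ell)}$.*

*Proof.* Apply (6) on $T$ with $M_a=\mathbf 1_{a\in\Omega}P_Te_ae_a^\top P_T$. With the stated probability, the operator $\Gamma=P_TP_{\Omega^c}P_T$ satisfies $\Gamma\succeq(1-q)I$ on $T$.

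Given $x\in T$, put $y=P_{\Omega^c}\Gamma^{-1}x$. Then $P_Ty=x$ and $\|y\|^2=\langle x,\Gamma^{-1}x\rangle\le\|x\|^2/(1-q)$. The vector $z=x-y$ is orthogonal to $T$, agrees with $x$ on $\Omega$, and satisfies
$$
\|z\|^2=\|y\|^2-\|x\|^2\le\frac q{1-q}\|x\|^2. \qquad∎
$$

*Proof of Theorem 2.* The stated value of $q$ satisfies $\sqrt{q/(1-q)}=\eta$. For the subspace in property 1, the squared coordinate projections are at most $2K\beta^2$. For $H_r$, they are at most $r\beta^2$. Both quantities are at most $2Kr/n$.

Apply Lemma 3 to the whole tensor and to each corner fiber. The dimensions of the subspaces sum to at most $N+Kr\le2N$, so both properties hold with the claimed probability. Theorem 1 supplies a multiple of a test tensor at which $f$ fails. By Lemma 2, it belongs to $\mathsf C(r,\mu_0)$. ∎

## D. Proof of Theorem 3

Take unit vectors $y_2\perp H_2$ and $y_3,\dots,y_K\perp h_1$, and put $y=y_2\otimes\cdots\otimes y_K$. Define
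$$
B_1=h_1^{\otimes K},\qquad B_2=h_2\otimes h_2\otimes h_1^{\otimes(K-2)},\qquad B_3=h_1\otimes y,
$$
$$
W=B_1+B_2+\varepsilon B_3.
$$
Both choices below have $0<\varepsilon\le1/4$ and $\varepsilon\|y\|_\infty\le\beta^{K-1}$.

The left singular vectors of $W_{(1)}$ are $h_1$ and $h_2$, with singular values $\sqrt{1+\varepsilon^2}$ and $1$. Its right singular vectors have entries bounded by $2\beta^{K-1}$ and $\beta^{K-1}$, respectively. Hence $W\in\mathsf C_1(2,\mu_0)$.

Any two of the $B_i$ have orthogonal factors in at least two modes. In each mode their factors are equal or orthogonal, and $B_2,B_3$ share no factor. It follows that, in a suitable orthonormal basis, each unfolding of
$$
G_\alpha=\cos\alpha\,B_1+\sin\alpha\,(B_2+B_3)
$$
has orthogonal rows of norm at most one. Thus $\|G_\alpha\|_{\rm lat}^*\le1$.

**(a)** Take $y_2=\cdots=y_K=e_n$ and $\varepsilon=n^{-(K-1)/2}$. If $W$ is a minimizer, the latent norm has a subgradient at $W$ supported on $\Omega$. This is a tensor $G$ with $\|G\|_{\rm lat}^*\le1$ and $\langle G,W\rangle=\|W\|_{\rm lat}$.

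Write $g_i=\langle G,B_i\rangle$. Contracting $G$ with $h_1$ in mode 1, or in mode 3, gives a tensor of Frobenius norm at most one. Therefore
$$
g_1^2+g_3^2\le1,\qquad g_1^2+g_2^2\le1, \tag{7}
$$
and
$$
\langle G,W\rangle\le g_1+(1+\varepsilon)\sqrt{1-g_1^2}\le\sqrt{1+(1+\varepsilon)^2}.
$$
The tensor $G_\alpha$ with $\alpha=\arctan(1+\varepsilon)$ attains this bound, so $G$ must attain it too. This forces $g_1=\cos\alpha$ and $g_2=g_3=\sin\alpha$.

Both inequalities in (7) are now equalities, so the two contractions have no other components. With $w=h_1^{\otimes(K-1)}$, they give
$$
G_{(1)}^\top h_1=\cos\alpha\,w+\sin\alpha\,y,\qquad G_{(1)}w=\cos\alpha\,h_1.
$$
The first right-hand side is a unit vector and $\|G_{(1)}\|\le1$. Hence $G_{(1)}(\cos\alpha\,w+\sin\alpha\,y)=h_1$. Combining this with the second identity yields
$$
G_{(1)}y=\sin\alpha\,h_1.
$$
The left-hand side is the mode-1 corner fiber of $G$. Its first $n-1$ entries are nonzero, so they must all be observed. This has probability $p^{n-1}$.

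**(b)** Let $m$ be the largest even integer not exceeding $1/(16p)$. Then $1/(32p)\le m\le n/16$. Let $y_3$ have alternating entries $\pm m^{-1/2}$ on its first $m$ coordinates and zeros elsewhere. Take $y_l=h_3$ for $l\ne3$, and put $\varepsilon=\sqrt{m/n}$.

We have $\|B_3\|_\infty^2\le2/(m(n-1)^2)$. The scalar case of (6), with $q=2p$, shows that $\|P_\Omega B_3\|_F^2\le2p$ with the stated probability.

On this event, consider the feasible tensor $B_1+B_2+\varepsilon P_\Omega B_3$. The mode-3 ranks of $B_1+B_2$ and $P_\Omega B_3$ are at most $1$ and $m$, respectively. By (1), every minimizer satisfies
$$
\langle G_{\pi/4},\hat W\rangle\le\|\hat W\|_{\rm lat}
\le\sqrt2+\varepsilon\sqrt{2mp}\le\sqrt2+\frac{\varepsilon}{2\sqrt2}.
$$
On the other hand, $\langle G_{\pi/4},W\rangle=\sqrt2+\varepsilon/\sqrt2$ and $\|G_{\pi/4}\|_F^2=3/2$. Cauchy–Schwarz gives
$$
\|\hat W-W\|_F^2\ge\frac{\varepsilon^2}{12}\ge\frac1{384\,np}.
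$$
Since $\|W\|_F^2\le2+1/16$, the claim follows. ∎

## E. Proof of Theorem 4

We may assume that the nonzero singular values of $W_{(1)}$ are at least $\gamma$. For each $k$, let $P_k$ project onto the left singular vectors of $W_{(k)}$ with singular value at least $\gamma/2$. Let $Q_k=I-P_k$ act in mode $k$, and put $Q=Q_1\cdots Q_K$. Let $\Pi$ project each row of a mode-1 unfolding onto the row space of $W_{(1)}$. Define
$$
R=(I-\Pi)Q,\qquad R^*=Q(I-\Pi).
$$
Note that $Q_1W=0$ and $(I-\Pi)W=0$.

**Lemma 4.** *Every $X\in\mathsf A_\gamma$ satisfies $\|R^*X\|_{\rm lat}\le5\gamma^{-3}\|X-W\|_F^2$.*

*Proof.* Put $d=\|X-W\|_F$. Choose a mode $l$ in which the compact singular value decomposition $X_{(l)}=U'\Sigma'V'^\top$ has $\Sigma'\succeq\gamma I$. Let $P'=U'U'^\top$ act in mode $l$.

We first bound $\|Q_lP'\|$ by the argument of Wedin (1972). Let $\tilde Q$ project off the right singular vectors of $W_{(l)}$ that correspond to $P_l$. Then
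$$
Q_lW_{(l)}=W_{(l)}\tilde Q=Q_lW_{(l)}\tilde Q,
$$
and this matrix has norm at most $\gamma/2$. With $a=\|Q_lU'\|$ and $b=\|\tilde QV'\|$, we have
$$
\gamma a\le\|Q_lX_{(l)}V'\|\le d+\gamma b/2.
$$
Transposing the argument gives $\gamma b\le d+\gamma a/2$. Hence $\|Q_lP'\|=a\le2d/\gamma$.

Suppose that $l=1$. Then $R^*X=Q(Q_1P')(I-\Pi)(X-W)$. This tensor has Frobenius norm at most $2d^2/\gamma$ and mode-1 rank at most $\gamma^{-2}$. The claim follows from (1).

Suppose that $l\ne1$. Operators acting in different modes commute, so
$$
QX=Q(Q_lP')Q_1(X-W).
$$
This tensor has Frobenius norm at most $2d^2/\gamma$ and mode-$l$ rank at most $\gamma^{-2}$.

Next, $Q_1\Pi X$ is obtained by multiplying $W$ in mode 1 by the matrix $Q_1X_{(1)}W_{(1)}^+$, where $+$ denotes the pseudoinverse. This matrix has norm at most $d/\gamma$. Therefore
$$
\|Q\Pi X\|_F\le\frac d\gamma\|Q_lW\|_F
\le\frac d\gamma\big(d+\|Q_lP'X\|_F\big)\le\frac{3d^2}{\gamma^2}.
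$$
The tensor $Q\Pi X$ has mode-1 rank at most $\gamma^{-2}$. Applying (1) to both terms of $R^*X=QX-Q\Pi X$ proves the lemma. ∎

**A sufficient certificate.** Suppose that some tensor
$$
G=W+RY,\qquad\|Y\|_{\rm lat}^*\le\gamma^3/20, \tag{8}
$$
is supported on $\Omega$. Then $\langle G,W\rangle=1$. For $X\in\mathsf A_\gamma$, we have $\langle W,X\rangle=1-\frac12\|X-W\|_F^2$, so Lemma 4 gives
$$
\langle G,X\rangle\le1-\tfrac14\|X-W\|_F^2.
$$
Any minimizer $\hat W$ has $f_\gamma(\hat W)\le f_\gamma(W)\le1$, so it is a convex combination of atoms. Feasibility gives $\langle G,\hat W\rangle=1$. Every atom with positive weight must therefore equal $W$, and $f_\gamma$ recovers $W$.

We construct (8) by the golfing scheme (Gross, 2011; Recht, 2011), with the sample splitting of Candès et al. (2011). A Neumann series removes the final residual.

**Coordinate bounds.** Put $\ell=4K\nu/(\gamma^2n)$, and note that $\nu\ge1$. Every row of an unfolding of $W$ has squared norm at most $\nu/n$, and every column has squared norm at most $\nu/n^{K-1}$. Hence $\|P_ke_i\|^2\le4\nu/(\gamma^2n)$, and for every position $a$,
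$$
\|(I-Q)e_a\|_F^2\le\ell,\qquad\|\Pi e_a\|_F^2\le\ell,\qquad\|\Pi Qe_a\|_F^2\le4\ell.
$$
Write $M=I-R=\Phi\Psi^\top$, where
$$
\Phi=[\,I-Q,\ \Pi\,],\qquad\Psi=[\,I-Q,\ Q\Pi\,].
$$
These $N\times2N$ matrices have norm at most $\sqrt2$. Their squared row norms are at most $2\ell$ and $5\ell$, respectively. Consequently, the absolute entries of $M$ and its squared row norms are all at most $4\ell$.

**Concentration.** Let $J=\lceil4\log_2n\rceil$. Represent $\Omega$ as the union of independent sets $\Omega_1,\dots,\Omega_{J+1}$ of a common rate $p'\ge p/(J+1)$. Put
$$
E_j=P_{\Omega_j}/p'-I,\qquad L=\log(4JNn),\qquad\delta=\ell L/p'.
$$
If $C(K)$ is large enough, the hypothesis gives $\delta\le\gamma^4/240^2$, $p'\ge1/n$, and $\nu\gamma^{-6}\le n$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_a$ be independent centered $m_1\times m_2$ matrices with $\|X_a\|\le b$. If $\|\sum_a\mathbb EX_aX_a^\top\|$ and $\|\sum_a\mathbb EX_a^\top X_a\|$ are at most $v$, then $\|\sum_aX_a\|\le\sqrt{2vL}+bL$ except with probability $(m_1+m_2)e^{-L}$.

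The diagonal entries of $E_j$ are independent and centered. Their absolute values and variances are at most $1/p'$. For a fixed tensor $Z$ with $\|Z\|_\infty\le s\sqrt{\nu/N}$, we obtain three estimates.

1. For each entry of $ME_jZ$, take $v=4\ell\|Z\|_\infty^2/p'$ and $b=4\ell\|Z\|_\infty/p'$. This gives $\|ME_jZ\|_\infty\le\frac12\|Z\|_\infty$.
2. For each unfolding of $E_jZ$, take $v=s^2\gamma^2\ell/p'$ and $b=s\gamma^2\ell/p'$. These values are valid because $\sqrt{\nu/N}\le\nu/n\le\gamma^2\ell$. This gives $\|E_jZ\|_{\rm lat}^*\le3s\gamma\sqrt\delta$.
3. For $\Psi^\top E_j\Phi$, take $v=10\ell/p'$ and $b=4\ell/p'$. This gives $\|\Psi^\top E_j\Phi\|\le\frac12$.

The respective failure probabilities are at most $2Ne^{-L}$, $Ne^{-L}$, and $4Ne^{-L}$.

**Construction.** Set $E_j=E_{J+1}$ for $j>J+1$, and define
$$
Z_0=W,\qquad Z_j=-ME_jZ_{j-1}.
$$
For $j\le J$, the tensor $Z_{j-1}$ is independent of $\Omega_j$. Apply estimates 1 and 2 successively for $j=1,\dots,J$, and apply estimate 3 for $j=J+1$. All of them hold with probability at least $1-4JNe^{-L}=1-1/n$.

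On this event, $\|Z_j\|_\infty\le2^{-j}\sqrt{\nu/N}$ for $j\le J$, and
$$
\sum_{j=1}^J\|E_jZ_{j-1}\|_{\rm lat}^*\le6\gamma\sqrt\delta\le\gamma^3/40.
$$
Write $E=E_{J+1}$, so that $\|E\|\le1/p'\le n$. For $i\ge1$,
$$
Z_{J+i}=(-1)^i\,\Phi(\Psi^\top E\Phi)^{i-1}\Psi^\top EZ_J,
$$
which gives $\|Z_{J+i}\|_F\le2^{2-i}n\|Z_J\|_F$. Therefore
$$
\sum_{j>J}\|E_jZ_{j-1}\|_F\le5n^2\,2^{-J}\sqrt\nu\le5n^{-3/2}\gamma^3\le\gamma^3/40.
$$

The series
$$
Y=\sum_{j\ge1}E_jZ_{j-1},\qquad G=\sum_{j\ge1}(I+E_j)Z_{j-1}
$$
thus converge absolutely, and $\|Y\|_{\rm lat}^*\le\gamma^3/20$. Every term of $G$ is supported on $\Omega$. Finally, $M+R=I$ implies
$$
(I+E_j)Z_{j-1}=Z_{j-1}-Z_j+RE_jZ_{j-1}.
$$
Summing over $j$ gives $G=W+RY$, which is the certificate (8). ∎
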